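# Soft Dynamic Programming Algorithms: Tight Bounds on Policy Reversals

Claude

*Autonomous unpublished manuscript*

Soft dynamic programming backs up a generalized mean of order $p$ in place of the maximum. Singh proved that the resulting values rise with $p$, and that the greedy policy is optimal once $p$ is large. I determine how often the greedy action can change on the way. Consider two-action tasks with $n$ states, payoffs in $[1,2]$ and horizon $H=1/(1-\gamma)\ge2$, and let $m=\min(n,H)$. While an index $p\ge 2$ doubles, the preference at a state reverses with log-odds margin $\delta\le1$ at most $O(F)$ times, where

$$F=\sqrt{mH}\,\ln\Big(1+\frac1{\sqrt{m\delta}}\Big).$$

I construct tasks that attain this bound, up to constants, whenever $n$ exceeds a constant multiple of $\ln(2+F)$. The same law holds for the exponential ("mellowmax") backup with arbitrary real payoffs. For payoffs in $\{0,1\}$ and discount factors near one, I also show that the greedy policy can alternate $2^{n-5}$ times between optimal and nearly worthless, and that finding the index beyond which it stays optimal is NP-hard.

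## 1 Introduction

Singh [9] introduced soft dynamic programming (DP) to favor states that offer several good actions. He suggested raising the index $p$ during learning, so that the controller passes smoothly from caution to optimality. Two of his theorems support this idea: the soft values increase with $p$, and every finite task has a threshold beyond which all greedy policies are optimal. One would like to strengthen them by showing that the policies also improve steadily, or at least change only a few times.

This paper shows how much of that is true for two-action tasks. Theorems 1 and 2 give the worst-case number of reversals per doubling of $p$, jointly in the number of states, the horizon and the margin. For a fixed margin it is of order $\sqrt H$, however many states there are. For very small margins the number of states enters through its square root. Theorems 3 and 4 show that, with long horizons, reversals can cost almost the entire return and the last one is hard to find.

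The closest earlier results concern the exponential backup, which appears in [9] and is now known as mellowmax [2] or entropy regularization. Smirnova and Dohmatob [10] bound the value error under a decreasing temperature. Müller and Cayci [6] find the sharp rate at which the regularized policy approaches its limit. The return of the *randomized* Boltzmann policy is monotone in the temperature (e.g., Pitis [7]). These results do not count changes of preference, and I know of no earlier upper or lower bound on that count. Exponentially complicated solution paths are known for support vector machines [4] and for the logarithmic barrier in linear programming [1].

## 2 Soft Dynamic Programming Algorithms

A Markovian decision task (MDT) has at most $n$ states, payoffs $r(x,a)$, transition probabilities $P_{xy}(a)$ and discount factor $\gamma=1-1/H$. Every state has two actions, $a$ and $b$. For $p\ge1$, the soft values satisfy

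$$V_p^*(x)=\Big[\frac{Q_p(x,a)^p+Q_p(x,b)^p}{2}\Big]^{1/p},\qquad Q_p(x,\cdot)=r(x,\cdot)+\gamma\sum_yP_{xy}(\cdot)V_p^*(y).\tag{1}$$

Write this as $V_p^*=T_p(V_p^*)$. Let $\Pi_p$ be the set of policies greedy for $Q_p$, let $\Pi^*$ be the set of optimal policies, and let $V^*$ be the optimal value function. The *preference* at $x$ is

$$L_p(x)=p\ln\frac{Q_p(x,a)}{Q_p(x,b)}.$$

It is the log-odds of the two terms in the mean, and its sign determines the greedy action.

The exponential backup replaces the mean by $\lambda^{-1}\ln\frac12(e^{\lambda Q(x,a)}+e^{\lambda Q(x,b)})$. Its fixed point is denoted $U_\lambda$. Its preference is $\lambda(Q(x,a)-Q(x,b))$, the log-odds of the Boltzmann policy.

A function has *$N$ reversals of margin $\delta$* on an interval if, at $N+1$ increasing points, it is alternately $\ge\delta$ and $\le-\delta$, starting with either sign. Reversal counts on intervals with disjoint interiors can be added. The letters $c,C$ denote positive absolute constants.

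### 2.1 Facts about Soft Backups

**Fact 1.** (Contraction [9, 2]) For nonnegative payoffs and $p\ge1$, $T_p$ is a $\gamma$-contraction of the nonnegative vectors in the maximum norm, and $V_p^*\le V^*$. For real payoffs, the exponential backup is a $\gamma$-contraction of all real vectors.

**Fact 2.** (Transfer) Fix an MDT with real payoffs $r$, and fix $\lambda>0$. Replace the payoffs by $3/2+r/M$ and set $p=\frac32HM\lambda$. As $M\to\infty$, $L_p(x)$ tends to the exponential preference of the original task at $\lambda$. See the Appendix.

**Fact 3.** (Folding) The function $\psi(y)=\ln\cosh(y/2)$ is even, convex and $\frac12$-Lipschitz, with $\psi(0)=0$ and $\psi(y)\ge|y|/2-\ln2$. Since $\psi''(y)=1/(4\cosh^2(y/2))$, we have $\psi''(y)\le e^{-|y|}$ everywhere and $\psi(y)\ge y^2/12$ for $|y|\le1$.

**Fact 4.** (Total Variance) Let $K$ be the transition matrix among the transient nodes of a finite absorbing Markov chain, and let $R=\sum_{k\ge0}K^k$. For a complex vector $g$, put $W=Rg$, with $W=0$ at the absorbing node. Let $\sigma=K|W|^2-|KW|^2$ be the vector of one-step variances. Then, componentwise,

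$$R\sigma\le2\|W\|_\infty\,R|g|.$$

This is a form of the total variance argument used in [3]. See the Appendix.

## 3 New Bounds on Policy Reversals

Sections 3.1 and 3.2 use two assumptions.

**Assumption 1.** $H\ge2$ and $0<\delta\le1$.

**Assumption 2.** For the generalized mean, all payoffs lie in $[1,2]$, and $p$ ranges over $[q,2q]$ for some $q\ge2$.

Let $N(n,H,\delta)$ be the largest number of reversals of margin $\delta$ of $p\mapsto L_p(x)$, over all such tasks, all states $x$ and all $q$. Define $m$ and $F$ as in the abstract. Because $J\ln(1+X/J)$ increases with $J$ and is at most $X$,

$$\sqrt H\,\ln(1+\delta^{-1/2})\le F\le\sqrt{H/\delta}.\tag{2}$$

### 3.1 Upper Bound Results

The logarithms of the soft values turn out to be convex in $1/p$. The main step is to show that, wherever all of them are nearly linear on a real interval, they extend analytically to a complex disc of comparable size.

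Put $s=2q/p$. The range of interest is $s\in[1,2]$, but we work on $[3/4,9/4]$, where still $p>1$. A *node* is a state or a state-action pair, so there are at most $3n$ nodes. Define

$$u_x=2q\ln V_p^*(x),\qquad u_{xa}=2q\ln Q_p(x,a),$$

and similarly $u_{xb}$. Add a terminal node $\dagger$ with $u_\dagger=0$. Equation 1 becomes

$$u_i=t_i\ln\sum_jw_{ij}e^{u_j/t_i}.\tag{3}$$

At a state, $t_i=s$ and each of its two pairs has weight $\frac12$. At a pair $(x,a)$, $t_i=2q$, state $y$ has weight $\gamma P_{xy}(a)$, and $\dagger$ has weight $r(x,a)$. By Fact 1, Equation 3 has exactly one real solution.

The numbers $K_{ij}=w_{ij}e^{(u_j-u_i)/t_i}$ are transition probabilities. From a pair, the chain moves to $\dagger$ with probability $r/Q_p\ge1/(2H)$. It is therefore absorbed, after at most $2H$ visits to states in expectation. Let $R$ be as in Fact 4, and let $E_i$ denote expectation over one step from $i$.

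**Proposition 1.** Each $u_i$ is smooth and convex in $s$, and $-2H\le u_i'\le0$.

*Proof:* The Jacobian of Equation 3 is the invertible matrix $I-K$, so $u$ is smooth. Differentiation gives $u'=-Rk$, where $k_i=\sum_jK_{ij}\ln(2K_{ij})\in[0,\ln2]$ at states and $k_i=0$ at pairs. This proves the slope bound.

Now fix $s_0$, and evaluate $K$, $R$ and $E_i$ there. Let $t_i(z)$ be the value of $t_i$ at $s_0+z$, and define

$$W_i(z)=u_i(s_0+z)-u_i(s_0)-zu_i'(s_0),\qquad A_{ij}=\Big[u_j'-u_i'-\frac{t_i'}{t_i}(u_j-u_i)\Big]_{s=s_0}.$$

Differentiating $\sum_jK_{ij}=1$ gives $E_iA=0$. Equation 3 at $s_0+z$ is equivalent to

$$\sum_jK_{ij}\exp\frac{zA_{ij}+W_j-W_i}{t_i(z)}=1.$$

Put $g=W-KW$, so that $W=Rg$. Put $\Delta_{ij}=W_j-(KW)_i$, a linear function of $g$ with $E_i\Delta=0$. The equation then reads

$$g_i=\Phi_z(g)_i\stackrel{\rm def}{=}t_i(z)\ln E_i\exp\frac{zA+\Delta}{t_i(z)}.\tag{4}$$

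Jensen's inequality gives $g\ge0$, hence $W\ge0$. Thus $u_i$ lies above each of its tangents. ∎

The next proof adapts an idea from Tevzadze's fixed point argument for quadratic backward stochastic equations with small data [13].

**Proposition 2.** (Analytic Continuation) Let $\eta=1/2500$, $s_0\in[1,2]$ and $0<\rho\le1/4$. Suppose that $e_i\stackrel{\rm def}{=}W_i(\rho)+W_i(-\rho)\le\eta$ at every node. Then each $W_i$ extends holomorphically to $|z|<\rho/8$, and there $|W_i(z)|\le3e_i$.

*Proof:* Let $\bar t_i=t_i(\rho)\ge1$. For complex $|z|\le\rho$ we have $\bar t_i/2\le|t_i(z)|\le\bar t_i$. Define

$$\varphi(y)=e^y-1-y,\qquad B_{ij}=\frac{\rho|A_{ij}|}{2\bar t_i},\qquad h_i=\bar t_i\,E_i\varphi(B),\qquad\sigma_i=E_i|\Delta|^2.$$

On the real line $\varphi$ is nonnegative and convex, and $\varphi(y)\le y^2$ for $|y|\le1$.

*Real $z$.* Take $z=\pm\rho$ and $t=t_i(z)$. Then $0\le g_i\le W_i\le\eta$ and $|\Delta|\le\eta$. Equation 4 gives

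$$E_i\varphi\big((zA+\Delta)/t\big)=e^{g_i/t}-1\le2g_i/t.$$

By convexity, $\varphi(zA/2t)\le\frac12\varphi((zA+\Delta)/t)+\frac12\varphi(-\Delta/t)$. Therefore

$$t\,E_i\varphi(zA/2t)\le g_i+\sigma_i/(2t)\le g_i+\sigma_i.$$

The function $t\varphi(y/t)$ is nonincreasing in $t$, so $t$ may be replaced by $\bar t_i$ on the left. By Fact 4, $R(g+\sigma)\le(1+2\eta)W(z)\le 2W(z)$. Adding the two signs of $z$, and using $\varphi(|y|)\le\varphi(y)+\varphi(-y)$, we get

$$Rh\le2e.\tag{5}$$

*Complex $z$.* Give complex vectors the norm $\|g\|=\max_i(R|g|)_i$, and put $\kappa=1/100$. Take any $|z|<\rho/8$ and any $g$ with $\|g\|\le\kappa$, and form $W,\Delta,\sigma$ from this $g$. With $t=t_i(z)$, we have $|zA/t|\le B/2$ and $|2\Delta/t|\le8\kappa<1$.

The variable $Y=(zA+\Delta)/t$ has mean zero, and $|\varphi(Y)|\le\varphi(|Y|)$ by the power series. Hence

$$|E_ie^Y-1|\le\tfrac12E_i\varphi(B)+\tfrac12E_i\varphi(|2\Delta/t|)\le\frac{h_i}{2\bar t_i}+\frac{2\sigma_i}{|t|^2}\le\eta+32\kappa^2<\tfrac12.$$

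With the principal logarithm, $\Phi_z(g)$ is therefore holomorphic in $(z,g)$. Since $|\ln(1+\omega)|\le2|\omega|$ for $|\omega|\le\frac12$, it satisfies $|\Phi_z(g)|\le h+8\sigma$. Equation 5 and Fact 4 give

$$R|\Phi_z(g)|\le2e+16\|g\|\,R|g|.\tag{6}$$

In particular, $\|\Phi_z(g)\|\le2\eta+16\kappa^2<\kappa/4$. So $\Phi_z$ maps the ball of radius $\kappa$ into the ball of radius $\kappa/4$. By Cauchy's estimate, its Lipschitz constant on the smaller ball is at most $1/3$.

The iterates of $\Phi_z$ from $0$ thus converge, uniformly in $z$, to a holomorphic fixed point $g(z)$. By Equation 6, $R|g(z)|\le2e/(1-4\kappa)\le3e$. For real $z$ this fixed point is real and yields a solution of Equation 3. By uniqueness, $Rg(z)=W(z)$ for those $z$. ∎

**Proposition 3.** (Covering) The interval $[1,2]$ can be partitioned into $O(\sqrt{mH})$ intervals $I$, with centers $s_I$ and lengths $\ell_I$, so that:

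(a) Proposition 2 applies with $s_0=s_I$ and $\rho=8\ell_I$;

(b) the corresponding numbers $e_i(I)$ satisfy $\sum_I\sqrt{e_i(I)}=O(\sqrt H)$ for every node $i$.

*Proof:* Let $\mu_i$ be the measure $u_i''\,ds$ on $[3/4,9/4]$. Its mass is at most $2H$. Let $I^*$ and $I^{**}$ be the intervals centered at $s_I$ with radii $8\ell_I$ and $16\ell_I$. Call $I$ *heavy* if $8\ell_I\mu_i(I^{**})>\eta$ for some $i$. Start with 32 equal intervals, and bisect heavy intervals until none remains.

No interval with $\ell\le\eta/(16H)$ is heavy, so there are $O(H)$ bisections. For a fixed length $\ell$, each point lies in at most 33 of the intervals $I^{**}$. The number of heavy intervals of that length is therefore at most $\min(1/\ell,\,CnH\ell)$. Summing over dyadic $\ell$ gives $O(\sqrt{nH})$. Together these bounds prove the count.

For a final interval, $e_i(I)\le8\ell_I\mu_i(I^*)\le\eta$, which proves (a).

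Suppose that two final intervals $I,J$ have $I^*\cap J^*\neq\emptyset$ and $\ell_J\le\ell_I/8$. The parent $J'$ of $J$ is heavy and shorter than $I$. Moreover $J'^{**}$ lies within distance $8\ell_I+41\ell_J<16\ell_I$ of $s_I$. This makes $I$ heavy, a contradiction.

Hence the final intervals whose $I^*$ contains a given point have at most three different lengths, and there are at most 51 of them. It follows that $\sum_Ie_i(I)/\ell_I=O(H)$. Since $\sum_I\ell_I=1$, the Cauchy–Schwarz inequality gives (b). ∎

**Theorem 1:** Under Assumptions 1 and 2, $N(n,H,\delta)\le CF$.

*Proof:* Let $L_p(x)$ have $N$ reversals of margin $\delta$. Since $s\ge1$, so does $D=u_{xa}-u_{xb}=sL_p(x)$.

Suppose first that $m\delta\le1$. Put $e(I)=e_{xa}(I)+e_{xb}(I)$. On the disc of radius $\ell_I$ about $s_I$, the function $D$ is an affine function plus a holomorphic function bounded by $3e(I)$. Its Taylor polynomial of degree $d\ge1$ therefore has error at most $3e(I)2^{-d}$ on $I$. This is less than $\delta$ for some

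$$d=O\big(1+\ln(1+\sqrt{e(I)/\delta})\big),$$

and then $I$ contains at most $d+1$ of the alternation points. If there are $J$ intervals, concavity and Proposition 3 give

$$N\le CJ+CJ\ln\Big(1+\frac{C\sqrt{H/\delta}}{J}\Big)=O\big(\sqrt{mH}+F\big)=O(F).$$

Now suppose that $m\delta>1$, so that $F\ge\sqrt{H/\delta}\,\ln2$. We may assume $N\ge2$. Let $d_1,\dots,d_N$ be the gaps between alternation points. In the $k$th gap, $D'$ takes a value of size at least $2\delta/d_k$, and these values alternate in sign. The total variation of $D'$ is at most $4H$ by Proposition 1. Hence $2\delta N^2\le\sum_k2\delta/d_k\le4H$. ∎

### 3.2 Lower Bound Results

By Fact 2 it is enough to construct examples for the exponential backup, with $\lambda\in[1,2]$.

Begin with two absorbing states. In the first, both payoffs are $0$, so $U_\lambda=0$. In the second, the payoffs are $0$ and $-M$, so $\lambda U_\lambda\to-H\ln2$ as $M\to\infty$. I use the limiting value until the end of the proof of Theorem 2. Every further state leads only to earlier states.

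An *option* is a real payoff $r$ together with a distribution over existing states. Its value is $r+\gamma E[U_\lambda]$. A *signal* is $\lambda$ times the difference between the values of two options. Any signal can be made the preference at one new state.

**Fact 5.** Signals have the following closure properties.

(a) If the $y_i$ are signals and $\sum|c_i|\le1$, then $\sum c_iy_i$ is a signal.

(b) Any real multiple of $\lambda$ may be added to a signal.

(c) Every constant in $[-H/3,H/3]$ is a signal.

(d) If $y$ is a signal, two new states make $\gamma\psi(y)$, and hence $\psi(y)/2$, a signal.

*Proof:* For (a), exchange and mix options. For (b), change a payoff. For (c), the absorbing states give the constant $\gamma H\ln2\ge H/3$. For (d), let one new state offer the two options defining $y$, and let the other offer their even mixture twice. The values of these two states differ by $\psi(y)/\lambda$. ∎

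The first stage repeatedly folds a signal, as in the sawtooth construction for deep networks [12].

**Proposition 4.** (Sweeps)

(a) For $1\le w\le H/48$, some signal has at least $\sqrt{H/w}/14$ reversals of margin $w$ and uses at most $\log_2H$ new states.

(b) For every $k\ge0$, some signal has $2^k$ reversals of margin $\exp(-6\cdot2^k)$ and uses $2k$ new states.

*Proof:* For $y_0=H/3-\lambda H/4$, the function $y_0/\lambda$ has one reversal of margin $\alpha_0=H/12$. Define

$$\alpha_{k+1}=\gamma\psi(\alpha_k)/2,\qquad y_{k+1}=\gamma\psi(y_k)-\lambda\alpha_{k+1}.$$

Where $|y_k|\ge\lambda\alpha_k$, convexity gives $\psi(y_k)\ge\lambda\psi(\alpha_k)$, so $y_{k+1}/\lambda\ge\alpha_{k+1}$. At a zero of $y_k$, we have $y_{k+1}/\lambda=-\alpha_{k+1}$. By induction $y_k/\lambda$, and hence $y_k$, has $2^k$ reversals of margin $\alpha_k$.

Fact 3 gives $\alpha_{k+1}\ge\gamma\alpha_k/4-\frac12\ln2$, so $\alpha_k\ge(\gamma/4)^kH/12-\frac12$. Take the largest $k$ with $4^k\le H/(48w)$. Then $\gamma^k\ge1-k/H\ge\frac12$, and $\alpha_k\ge2w-\frac12\ge w$. This proves (a).

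For (b), use $\alpha_0\ge1/6$ and $\alpha_{k+1}\ge\min(\alpha_k,1)^2/48$, which give $\alpha_k\ge48\cdot288^{-2^k}$. ∎

The second stage places many oscillations inside each sweep. Folding separate oscillations individually would use too many states, and averaging them all before folding would lose too much margin. The construction therefore alternates the two operations.

A *packet of type* $(\ell,N,\alpha)$ is a function $G$ of a real variable $z$ with three properties:

- It is built from the functions $z-t$, $-1\le t\le\ell$, and from constants in $[-\frac12,\frac12]$, using Fact 5(a) and the map $y\mapsto\psi(y)/2$. Each use of that map costs two states.
- $|G(z)|\le\frac12\exp(-\operatorname{dist}(z,[0,\ell]))$ for all $z$.
- For some $\beta\in[-\frac12,\frac12]$, $G-\beta$ has $N$ reversals of margin $\alpha$ on $[0,\ell]$.

**Proposition 5.** (Packets) For all integers $\nu\ge1$ and $j\ge0$, there is a packet of cost at most $7\nu+2j$ with

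$$\ell\le65\nu,\qquad N\ge2^j\nu/3,\qquad\alpha\ge\exp(-15\cdot2^j)/\nu.$$

*Proof:* Start with $G_0(z)=[\psi(z+1)+\psi(z-1)-2\psi(z)]/8$. By Fact 3, $0\le G_0(z)\le e^{1-|z|}/8$ and $G_0(0)\ge1/48$. Taking $\beta=0.012$ shows that $G_0$ has type $(5,1,1/200)$. Its cost is 6. Two operations produce new packets from a packet $G$.

*Merging $B$ copies.* Put $d=\ln(4/\alpha)$ and form

$$\frac1B\sum_{i=0}^{B-1}G\big(z-i(\ell+d)\big).$$

On the $i$th translate of $[0,\ell]$, the other terms of the sum have total size at most $\sum_{k\ge1}e^{-kd}\le\alpha/2$. The result has type $(B(\ell+d),\,BN,\,\alpha/(2B))$, and the cost is multiplied by $B$.

*Folding.* Form

$$\tfrac14\big[\psi((G-\beta)/2)-\psi(\beta/2)\big].$$

By the Lipschitz bound its modulus is at most $|G|$, so the decay is preserved. The term $\frac14\psi((G-\beta)/2)$ is at least $\alpha^2/192$ at each alternation point, and vanishes somewhere between consecutive ones. The result has type $(\ell,\,2N,\,\alpha^2/400)$, and the cost rises by 2.

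Perform $j$ rounds. Each round is a fold, preceded in the first $i\le j$ rounds by a merge of three copies. We may take $\alpha_{k+1}=\alpha_k^2/14400$. Then $\ln(14400/\alpha_k)$ doubles each round, starting below 15, so

$$\ln(4/\alpha_k)\le15\cdot2^k.$$

In merging rounds $\ell_{k+1}\le3(\ell_k+15\cdot2^k)$. The final length is therefore at most $3^i\big(5+15\sum_{k\ge0}(2/3)^k\big)=50\cdot3^i$. There are $3^i2^j$ reversals, and the cost is at most $7\cdot3^i+2(j-i)$.

If $3^j>\nu$, take $i=\lfloor\log_3\nu\rfloor$. Otherwise take $i=j$, and finish by merging $\lfloor\nu/3^j\rfloor$ copies. The stated bounds hold in both cases. ∎

**Theorem 2:** Under Assumptions 1 and 2, if $n\ge C\ln(2+F)$, then $N(n,H,\delta)\ge cF-1$.

*Proof:* We first find a signal with at least $cF-1$ reversals of margin $2\delta$. By Equation 2, both $\sqrt H$ and $\ln(1/\delta)$ are $O(F)$. Put $\epsilon_0=e^{-15}$.

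*Case 1: $2\delta>\epsilon_0$.* Here $F=O(\sqrt H)$. If $H\ge96$, use Proposition 4(a) with $w=2$. Otherwise $F$ is bounded, and the claim is trivial for small $c$.

*Case 2: $2\delta\le\epsilon_0$ and $H<6240$.* Here $F=O(\ln(1/\delta))$. Use Proposition 4(b) with the largest $k$ for which $\exp(-6\cdot2^k)\ge2\delta$. As in Case 1, this takes $O(\ln(2+F))$ states.

*Case 3: $2\delta\le\epsilon_0$ and $H\ge6240$.* We may assume $n\ge14$. Set

$$\nu=\Big\lfloor\min\Big(\frac n{14},\frac H{6240},\frac{\epsilon_0}{2\delta}\Big)\Big\rfloor\ge1,$$

and let $j\ge0$ be the largest integer with $\exp(-15\cdot2^j)\ge2\nu\delta$. Take the packet $G$ of Proposition 5, and the signal $y$ of Proposition 4(a) with $w=130\nu$.

For $|t|\le65\nu$, the function $y/2-t$ is the average of $y$ and the constant signal $-2t$. Hence $G(y/2)$ is a signal. During each reversal of $y$, the argument $y/2$ crosses all of $[0,65\nu]$. So $G(y/2)-\beta$ has at least

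$$\frac1{14}\sqrt{\frac H{130\nu}}\cdot\frac{2^j\nu}{3}\ge\frac{2^j\sqrt{\nu H}}{500}$$

reversals, with the margin of $G$. The proof of Proposition 5 gives a margin of at least $\alpha_j/(2\nu)\ge2\exp(-15\cdot2^j)/\nu\ge4\delta$. The signal $(G(y/2)-\beta)/2$ therefore has these reversals with margin $2\delta$.

If $m\delta\ge1$, then $\nu\ge c/\delta$, and the count is at least $cF$ by Equation 2. If $m\delta<1$, then $cm\le\nu\le m/14$, and

$$2^j\ge\frac1{30}\ln\frac1{2\nu\delta}\ge\frac1{30}\ln\Big(1+\frac1{\sqrt{m\delta}}\Big).$$

The count is again at least $cF$. The number of states, including one to display the signal, is at most

$$7\nu+2j+\log_2H+3\le n/2+O(\ln(2+F))\le n.$$

In every case, the signal depends continuously on the value of the second absorbing state. A sufficiently large finite $M$ preserves the reversals with margin $3\delta/2$. Fact 2, applied at the finitely many alternation points, then gives a task satisfying Assumption 2 with the same reversals of margin $\delta$. ∎

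**Corollary 2(a):** Under Assumption 1, Theorems 1 and 2 also hold for the exponential backup, with arbitrary real payoffs and $\lambda$ ranging over any interval $[\lambda_0,2\lambda_0]$, $\lambda_0>0$.

*Proof:* Rescaling the payoffs reduces to $\lambda_0=1$, for which the lower bound was just proved. For the upper bound, apply Fact 2 and Theorem 1 with margin $\delta/2$. This increases $F$ by at most a factor $\sqrt2$. ∎

### 3.3 How much return can the reversals cost?

In this section the payoffs lie in $\{0,1\}$ and $\gamma$ is close to one. Fix a rational $\epsilon\in(0,\frac12)$. Call $p$ *good* if $\Pi_p\subset\Pi^*$. Call it *bad* if every policy in $\Pi_p$ earns at most $2\epsilon V^*(x_0)$ from a designated start state $x_0$.

Write $v=(1-\gamma)V_p^*$ and $\theta=2^{-1/p}$. To *fall* is to receive payoff 0 and move to Pit. The constructions use four basic states.

| State | Action $a$ | Action $b$ | $v$ |
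|---|---|---|---|
| Pit | fall | fall | $0$ |
| Home | payoff 1, stay | payoff 1, stay | $1$ |
| Ledge | payoff 1, go Home | fall | $\theta$ |
| Ridge | payoff 1, stay | fall | $\theta(1-\gamma)/(1-\gamma\theta)$ |

A *lottery* $X$ is a distribution over existing states other than Pit, and $v(X)$ is the mean of $v$ under it. At an *interior* state, both actions pay 1 and move according to lotteries over earlier states. From all these states except Pit, a policy that never falls is optimal. A greedy policy never falls at them.

Given lotteries $X$ and $Y$, add a start state $x_0$ at which both actions pay 1. Action $a$ moves according to $\epsilon X+(1-\epsilon)\text{Ridge}$, and action $b$ according to $\epsilon Y+(1-\epsilon)\text{Pit}$. The greedy choice follows the sign of

$$\Gamma(p)=\epsilon\big(v(X)-v(Y)\big)+(1-\epsilon)v(\text{Ridge}).\tag{7}$$

Action $a$ is optimal, while $b$ earns a fraction $1-\gamma+\gamma\epsilon$ of the optimum. Thus, when $1-\gamma\le\epsilon$, the index $p$ is good if $\Gamma(p)>0$ and bad if $\Gamma(p)<0$.

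**Theorem 3:** For every $n\ge5$ and $1<p'<p''$, there is an $n$-state task with payoffs in $\{0,1\}$ and some $\gamma<1$ for which $[p',p'']$ contains $2^{n-5}+1$ increasing indices that are alternately good and bad.

*Proof:* First compute the limits of the values as $\gamma\to1$. Ridge has limit 0, and an interior state has as its limit the generalized mean of its two lotteries. These limits are continuous in $p$.

Let $X_0=\text{Ledge}$. Let $Y_0$ be a mixture of Home and Ridge whose value lies strictly between $2^{-1/p'}$ and $2^{-1/p''}$. Then $v(X_0)-v(Y_0)$ changes sign once.

Suppose that $v(X_k)$ and $v(Y_k)$ are positive, and that their difference alternates strictly at $2^k+1$ points. Add an interior state $x$ offering $X_k$ and $Y_k$, and put $Y_{k+1}=(X_k+Y_k)/2$. Since $p>1$, we have $v(x)>v(Y_{k+1})$ at each alternation point. Equality holds at the intervening zeros of $v(X_k)-v(Y_k)$.

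Set $X_{k+1}=(1-\beta)x+\beta\,\text{Ridge}$. For small $\beta>0$, the difference $v(X_{k+1})-v(Y_{k+1})$ alternates strictly at $2^{k+1}+1$ points.

Stop at $k=n-5$ and add $x_0$. The finitely many strict signs in Equation 7 persist for $\gamma$ sufficiently close to one. ∎

**Theorem 4:** Given an $n$-state, two-action task with payoffs in $\{0,1\}$, and with rational $\gamma$ and transition probabilities written in binary, it is NP-hard to distinguish between the following cases:

(a) every $p\ge1$ is good;

(b) some $p\ge2^n$ is bad.

The proof is in the Appendix. Thus it is NP-hard to tell whether the threshold in Singh's Theorem 3 equals $1$ or is at least $2^n$, although an optimal policy can be found in polynomial time by linear programming.

## 4 Discussion

The law has two regimes. When $\delta\ge1/m$, $F$ is of order $\sqrt{H/\delta}$, and convexity is the only obstacle to further reversals. When $\delta<1/m$, analyticity takes over, and each halving of the margin adds on the order of $\sqrt{mH}$ to $F$. In particular $N=O(H\ln(2/\delta))$ for every $n$. Under Assumptions 1 and 2, exponentially many reversals therefore require an exponentially long horizon or a doubly exponentially small margin. Proposition 4 shows that either one suffices.

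The square root has a precedent in the cooling schedules of Štefankovič, Vempala and Vigoda [11], which exploit the convexity of a single log-partition function. In a stochastic task there are many convex functions, coupled through a nonlinear fixed point equation. Proposition 2 shows that this coupling costs only a constant factor in the radius of analyticity. Theorem 2 shows that the additional factor $\sqrt m$ is unavoidable.

Gaubert and Vlassopoulos [5] represent softplus networks by entropy-regularized two-player games. The signals of Section 3.2 are related. They use one player and carry each number as a difference of two values, so signals can be averaged but never amplified. This is why the margin must be tracked at every step.

The results have several limits. The examples in Theorem 2 use large $q$, so the bound is not claimed to be tight for each fixed $q$. Nor is it claimed to be tight when $n<C\ln(2+F)$. The margins in Theorems 3 and 4 can be very small, even though the losses are large. I have not determined the dependence on the number of actions.

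## 5 Conclusion

The monotone improvement of soft values does not extend to greedy policies, which can gain and lose optimality exponentially often. What remains true, for two-action tasks under Assumptions 1 and 2, is a bound of order $\sqrt{mH}\ln(1+1/\sqrt{m\delta})$ on the reversals of margin $\delta$ per doubling of the index. Once the number of states exceeds a constant multiple of the logarithm of that bound, only the constants can be improved.

## Appendix

*Proof* **for Fact 2:**

Let $\bar V=3H/2$, so that $p=\bar VM\lambda$. Let $Q$ denote the exponential action values of the original task. At the vector $\bar V+U_\lambda/M$, the action values of the modified task are $\bar V+Q/M$. Since $(1+Q/(\bar VM))^p\to e^{\lambda Q}$,

$$T_p(\bar V+U_\lambda/M)=\bar V+U_\lambda/M+o(1/M).$$

By Fact 1, $V_p^*=\bar V+U_\lambda/M+o(1/M)$. Hence $Q_p=\bar V+Q/M+o(1/M)$, and $L_p(x)\to\lambda(Q(x,a)-Q(x,b))$. ∎

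*Proof* **for Fact 4:**

Write $\sigma=(K-I)|W|^2+(|W|^2-|KW|^2)$. Applying $R$ to the first term gives $-|W|^2\le0$. Since $W-KW=g$, the second term is at most $2\|W\|_\infty|g|$. ∎

*Proof* **for Theorem 4:**

The reduction is from satisfiability. It encodes a formula by a piecewise linear function, as is done in neural network verification (e.g., [8]).

*Encoding the formula.* Given a formula in conjunctive normal form with $k$ variables, define functions of a real variable $t$ by

$$\xi_1=4t-2,\qquad\xi_{i+1}=1-2|\xi_i|.$$

Give variable $i$ the score $\xi_i$ and its negation the score $-\xi_i$. Let $\chi(t)$ be the minimum over clauses of the largest score in the clause. If the formula is unsatisfiable, then $\chi\le0$ everywhere.

Any pattern of signs can be realized by choosing $\xi_k=\pm\frac12$ and then $\xi_i=\pm(1-\xi_{i+1})/2$. These numbers are nonzero multiples of $2^{-k}$ in $(-1,1)$. So a satisfiable formula has $\chi(t)\ge2^{-k}$ for some $t\in[\frac14,\frac34]$.

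*Producing the input.* Let $1-\gamma=\zeta^2$, with a small $\zeta$ chosen below. Add a state Trail. There action $b$ falls, while action $a$ pays 1, goes Home with probability $\zeta$, and otherwise stays. The discussion of Equation 7 applies unchanged.

Put $y=2^{1/p}-1\in(0,1]$ and $\zeta'=1-\gamma(1-\zeta)\in[\zeta,2\zeta]$. Then

$$t\stackrel{\rm def}{=}v(\text{Trail})=\frac{\zeta'}{\zeta'+y},\qquad v(\text{Ridge})=\frac{\zeta^2}{\zeta^2+y}\ge\frac{1-\gamma}2.$$

As $p$ ranges over $[1,\infty)$, $t$ takes every value in $[\frac14,\frac34]$. At these values $\zeta/3\le y\le6\zeta$, and therefore

$$v(\text{Ridge})+(1-\theta)\le9\zeta,\qquad p\ge\frac{\ln2}{6\zeta}.\tag{8}$$

*Computing the function.* Build interior states above Home, Ridge and Trail. Define ideal values $\bar v$ by giving these three states the values $1$, $0$ and $t$, and giving each interior state the larger of the ideal values of its two lotteries.

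Functions of the form $\bar v(X)-\bar v(Y)$ include $0$, $1$ and $t$. They are closed under negation and averaging. One new state turns such a function $g$ into $|g|/2$, because the maximum of two numbers exceeds their average by half their distance.

The function $2^{-k-1}-\chi$ is obtained from $1$ and $t$ by polynomially many additions, negations, halvings and absolute values. Rescale all intermediate results by $\frac12$ at each step. In polynomial time we obtain $d$ interior states, an integer $l$ of polynomial size, and dyadic lotteries $X,Y$ with

$$\bar v(X)-\bar v(Y)=f(t)\stackrel{\rm def}{=}2^{-l}\big(2^{-k-1}-\chi(t)\big).$$

None of these objects depends on $\zeta$.

*Controlling the error.* The generalized mean of two numbers in $[0,1]$ is within $1-\theta$ of their maximum. The payoff and discounting change a normalized value by at most $1-\gamma$. By induction over the interior states, for every $p\ge1$,

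$$|v-\bar v|\le v(\text{Ridge})+d(1-\gamma)+d(1-\theta)\le(1+2d)\,v(\text{Ridge})+d(1-\theta).$$

Let $\beta=1/(4d+4)$. Construct $x_0$ from the lotteries $\beta X+(1-\beta)\text{Home}$ and $\beta Y+(1-\beta)\text{Ledge}$. Equation 7 becomes

$$\Gamma(p)=\epsilon\big[\beta f(t)+\omega+(1-\beta)(1-\theta)\big]+(1-\epsilon)v(\text{Ridge}),$$

where $|\omega|\le v(\text{Ridge})+(1-\theta)/2$. Since $\epsilon,\beta\le\frac12$,

$$\epsilon\beta f(t)\le\Gamma(p)\le\epsilon\beta f(t)+v(\text{Ridge})+(1-\theta).$$

Choose a dyadic $\zeta$ with polynomially many bits so that $9\zeta<\epsilon\beta2^{-l-k-1}$ and $\ln2/(6\zeta)\ge2^n$, where $n=d+6$. In particular $1-\gamma\le\epsilon$.

If the formula is unsatisfiable, then $f>0$ everywhere, so every $p\ge1$ is good. If it is satisfiable, then $f(t)\le-2^{-l-k-1}$ for some $t\in[\frac14,\frac34]$. By Equation 8, the corresponding $p$ is bad and is at least $2^n$. ∎

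## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

[2] K. Asadi and M.L. Littman. An alternative softmax operator for reinforcement learning. In *International Conference on Machine Learning*, 2017.

[3] M.G. Azar, R. Munos, and H.J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[4] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[5] S. Gaubert and Y. Vlassopoulos. Relu and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582.

[6] J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

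[7] S. Pitis. Rationalizing Boltzmann rationality: An axiomatic characterization of entropy-regularized policies. arXiv:2607.17316.

[8] M. Sälzer and M. Lange. Reachability is NP-complete even for the simplest neural networks. In *Reachability Problems*, 2021.

[9] S.P. Singh. Soft dynamic programming algorithms: Convergence proofs. Based on a poster at CLNL-93, 1993.

[10] E. Smirnova and E. Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621.

[11] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009.

[12] M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

[13] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 118(3), 2008.
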